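# Temporal Configuration Model: Recurring Ties and a Threshold for Long-Run Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporal configuration model, edges break with dyad-specific probabilities and the freed stubs are rematched uniformly. We ask whether the network eventually forgets who was connected to whom. When the persistence probabilities are drawn once from a Beta$(a,b)$ distribution, the answer changes at $b=1$. Put $\alpha=\min(b,1)$. A dyad that carried $B\ge1$ edges in total in $n$ widely separated snapshots carries $(B-\alpha)/n$ edges in the next one, in the sense of a law of large numbers over any set of such dyads chosen from the data. The result holds for all regularly varying lifetime tails and all degree sequences with uniformly integrable squares. For $b<1$, arbitrarily distant snapshots therefore share at least a fraction $1-b$ of their edges, asymptotically. The model with node-level persistence probabilities always forgets.

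## 1 Introduction

Contact networks show two kinds of memory. A tie may last a long time, and a tie that has ended may return. Models of temporal networks usually describe the first by a persistence parameter and the second by a separate mechanism, such as reinforcement or a preference for certain partners.

The temporal configuration model (TCM) of Le, Hambridge and Onnela [1] appears to contain only the first kind, since a freed stub has no preference among the other free stubs. In their Model 2, each dyad receives a persistence probability from a distribution $W$. They observe in a simulation that, when these probabilities are held fixed, durable edges accumulate. This raises a question about the long run. If two snapshots are so far apart that every edge has broken many times between them, does the first say anything about the second?

When all edges are rewired alike, the equilibrium is the ordinary configuration model and the answer is no [2, 3]. With unequal probabilities, each stub behaves somewhat like a particle in Bouchaud's trap model [4], except that stubs compete for partners. The equilibrium is then a perfect matching with random weights. Antunović [5] found the leading order of the logarithm of the permanent with heavy-tailed entries, which changes when the mean becomes infinite. Shkrob [6] recently obtained the replica-symmetric solution of the bipartite assignment problem at every temperature, for costs with a power law at zero and hence bounded weights. Poisson–Dirichlet weights are known for random walks with heavy-tailed conductances, where there is no competition [7], and edge overlaps have been studied for spanning trees in a random environment [8]. These results do not determine the overlap of heavy-tailed perfect matchings, even when all degrees equal one.

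We determine this overlap for general degrees, with no bipartite structure, and derive it from a prediction rule for any fixed number of snapshots. The rule subtracts a constant from each observed count. It is known as absolute discounting in language modeling [9], and it is built into the two-parameter Chinese restaurant process [10] and the stable Indian buffet process [11]. Here it emerges from uniform rematching, and the constant does not depend on the degrees.

The rule holds in mean by an integration by parts related to those of Diaconis and Ylvisaker [12] and Ghirlanda and Guerra [13]. Most of our work goes into showing that it holds in probability. For this we combine the path switching of Heilmann and Lieb [14] with a local modification argument in the spirit of Lyons and Schramm [15].

## 2 Temporal Network Model

### 2.1 Model Specification

There are $N$ nodes with degrees $d_i\ge1$, which may depend on $N$. A state is a perfect matching $M$ of the set $\mathcal S$ of $2m$ stubs. A *dyad* is an unordered pair of nodes $e=ij$, with $i=j$ allowed, and $A_e$ is the number of edges of $M$ on $e$.

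In one step, each edge on $e$ is kept independently with probability $p_e<1$, and the stubs of all other edges are matched uniformly at random. Self-loops and multi-edges are retained, so degrees never change. The mean lifetime of an edge on $e$ is
$$w_e=1/(1-p_e).$$
For stubs $x,y$, we write $w_{xy}$ for the value on their dyad.

Until Section 5 we study Model 2 of [1], in which the $p_e$ are drawn independently from $W$ and then held fixed. We make two assumptions.

**(A1)** $\displaystyle\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\sum_i d_i^2\,1(d_i>K)=0$.

**(A2)** $U(v)=E[\min(w,v)]$ is regularly varying with index $1-\alpha$, where $\alpha\in(0,1]$.

Assumption (A1) covers bounded degrees and Poisson degrees, once isolated nodes are discarded. It implies $m\asymp N$, $\sum d_i^2=O(N)$ and $\max d_i^2=o(N)$.

For $\alpha<1$, assumption (A2) says that $P(w>v)$ is regularly varying with index $-\alpha$. It holds with $\alpha=1$ whenever $Ew<\infty$. For $W=\text{Beta}(a,b)$ it holds with $\alpha=\min(b,1)$.

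The letters $c,C$ denote positive constants that do not depend on $N$, and "whp" means with probability tending to one.

### 2.2 Long-Run Behavior

We first identify the equilibrium and bound the time needed to reach it. The proof uses an Edwards–Sokal coupling [16] and the canonical paths of Jerrum and Sinclair [17].

**Proposition 2.1.** *For any $p_e\in[0,1)$, the TCM is reversible with respect to $\pi(M)\propto\prod_{xy\in M}w_{xy}$. Its eigenvalues are nonnegative, and its spectral gap is at least $1/(16m^5w_*^4)$, where $w_*=\max_e w_e$.*

*Proof:* Give a pair $F\subseteq M$ the weight $\prod_{xy\in F}(w_{xy}-1)$. The marginal law of $M$ is $\pi$. Given $M$, each edge belongs to $F$ independently with its persistence probability. Given $F$, the remaining stubs are matched uniformly. The TCM is thus a two-stage Gibbs sampler. It is reversible and positive semidefinite, with Dirichlet form $\mathcal E(f)=E\,\mathrm{Var}(f(M)\mid F)$.

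Let $M^{xy}$ be $M$ with the stubs $x$ and $y$ interchanged. If $F$ covers neither stub, then $M$ and $M^{xy}$ have the same law given $F$. Given $M$, this event has probability at least $w_*^{-2}$. Therefore
$$E_\pi\big(f(M)-f(M^{xy})\big)^2\le4w_*^2\,\mathcal E(f).$$

To pass from $M$ to $M'$, process the cycles of $M\triangle M'$ in order of their least stubs. On a cycle $x_1,\dots,x_{2k}$ with $x_1$ least and $x_1x_2\in M$, step $j<k$ interchanges $x_{2j}$ and $x_{2j+2}$. There are at most $m$ steps in all.

If $X$ is the matching just before step $j$, the multiset identity
$$X+Y=M+M'-\{x_1x_2,\ x_{2j}x_{2j+1}\}+\{x_1x_{2j},\ x_2x_{2j+1}\}$$
defines a perfect matching $Y$ with $\pi(M)\pi(M')\le w_*^2\pi(X)\pi(Y)$. From $(X,Y,x_1,x_2)$ we recover $x_{2j}$ and $x_{2j+1}$, then $M+M'$, and then $M$, $M'$ and the step. Cauchy–Schwarz gives
$$2\,\mathrm{Var}_\pi f\le m\,(2m)^2w_*^2\sum_{\{x,y\}}E_\pi\big(f(X)-f(X^{xy})\big)^2\le32m^5w_*^4\,\mathcal E(f).\qquad\square$$

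**Theorem 2.2.** *Assume (A1) and (A2), and fix $n\ge1$. Start from any network and take snapshots $A^1,\dots,A^{n+1}$ at deterministic times, the first time and all gaps being at least $N^{7+8/\alpha}$. Put $B_e=A^1_e+\dots+A^n_e$. Let $h_e\in[-1,1]$ be arbitrary functions of the first $n$ snapshots, with $h_e=0$ whenever $B_e=0$. Then*
$$\frac1m\sum_e h_e\left(A^{n+1}_e-\frac{B_e-\alpha}{n}\right)\longrightarrow0\quad\text{in probability.}\tag{1}$$

Since $P(w>v)\le U(v)/v$, we have $w_*\le N^{2/\alpha+1/8}$ whp. Also $\min\pi\ge(2mw_*)^{-m}$. By Proposition 2.1, the snapshots are within total variation distance $o(1)$ of samples from $\pi$ that are independent given the weights. From now on we work with such samples, and write $\langle\cdot\rangle$ for the average over them.

The proof has four steps.

1. Find the scale of the lifetimes present at equilibrium. This settles the case $\alpha=1$.
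2. For $\alpha<1$, prove (1) in mean.
3. Show that many pairs of stubs can be left unmatched at bounded cost.
4. Use such a pair to modify alternating paths, and deduce concentration.

## 3 Edge Lifetimes at Equilibrium

For $s>1$, let $\tau(s)$ solve $\tau(s)/U(\tau(s))=s$. This function is regularly varying with index $1/\alpha$. Put $\tau=\tau(N)$, and use the weights $u_e=w_e/\tau$, which give the same $\pi$. The monotone density theorem and Potter's bounds [18] give
$$N\,E\min(u,v)\to v^{1-\alpha},\qquad N\,P(u>v)\to(1-\alpha)v^{-\alpha}\qquad(v>0),\tag{2}$$
and, for large $N$,
$$N\,P(u>v)\le \frac Nv\,E\min(u,v)\le2v^{-\alpha/2}\qquad(v\ge1).\tag{3}$$

For a set $S$ of stubs, let $Z(S)$ be the sum of $\prod u_{xy}$ over its perfect matchings, and put $Z=Z(\mathcal S)$. A multigraph $A$ with degrees $(d_i)$ has probability $\omega(A)/Z_*$, where
$$\omega(A)=2^{-\sum_iA_{ii}}\prod_e\frac{u_e^{A_e}}{A_e!},\qquad Z_*=\frac{Z}{\prod_id_i!}.$$

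**Lemma 3.1.** *Whp, for all $k\ge1$ and all sets $S$ of $2k$ stubs,*
$$\log Z(S)\ge-Ck\log(em/k)-CN/\log N.$$
*In particular, $Z_*\ge e^{-Cm}$ whp.*

*Proof:* Take a set of $t\ge N^{3/4}$ nodes and put $s=t^2/(100N)$. Over its non-loop dyads, the variables $\min(w_e/\tau(s),1)$ are independent, and their sum has mean $\binom t2/s\ge48N$. By Chernoff's bound, the sum is at least $24N$ except with probability $e^{-6N}$. Whp this holds for all such sets, and then the weights $u_e$ in each set have sum at least $24N\tau(s)/\tau\ge cN(t/N)^C$.

If $k\le N/\log^2N$, we use $Z(S)\ge\tau^{-k}$. Otherwise, by Cauchy–Schwarz, $S$ meets at least $4k^2/\sum d_i^2\ge N^{3/4}$ nodes. The identity
$$kZ(S)=\sum_{\{x,y\}\subset S}u_{xy}\,Z(S\setminus\{x,y\})$$
then gives $Z(S)\ge c(k/m)^C\min_{|S'|=2k-2}Z(S')$. Iterating proves the bound. Finally, $\sum\log d_i!=O(N)$. $\square$

**Lemma 3.2.**

*(a) If $\alpha=1$, then $E\sum_eB_e1(B_e\ge2)=o(N)$ for every fixed $n$.*

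*(b) If $\alpha<1$, then $\lim_{\varepsilon\to0}\limsup_N N^{-1}E\sum_eA_e1(u_e\le\varepsilon)=0$. The same holds uniformly for weighted matchings of $\mathcal S$ with any two given stubs removed.*

*Proof:* Put $d_{ij}=\min(d_i,d_j)$, so that $\sum_ed_e=O(N^2)$. Let $\psi_e\ge0$ be functions with $\psi_e(0)=0$. Apply Jensen's inequality and drop the degree constraints, retaining only $B_e\le nd_e$. On the event of Lemma 3.1, this gives
$$\sum_e\langle\psi_e(B_e)\rangle\le Cnm+\sum_e\log\sum_{k=0}^{nd_e}e^{\psi_e(k)}\frac{(nu_e)^k}{k!}.\tag{4}$$
The complementary event contributes $o(N)$ to both expectations in the lemma.

For (a), take $\psi_e(k)=\lambda k1(k\ge2)$ and put $\Lambda=ne^\lambda$. The logarithm in (4) is at most $(n+1)u_e$ if $u_e\le\Lambda^{-2}$, and at most $nd_e\log(1+\Lambda u_e)$ otherwise. By (2), (3) and dominated convergence, $E[\log(1+\Lambda u);u>\Lambda^{-2}]=o(1/N)$ when $\alpha=1$. Hence the expectation in (a) is at most $CN/\lambda+o(N)$, with $C$ independent of $\lambda$. Let $\lambda\to\infty$.

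For (b), take $n=1$ and $\psi_e(k)=\lambda k1(u_e\le\varepsilon)$. The logarithm is at most $e^\lambda\min(u_e,\varepsilon)+d_e\log(1+u_e)$, and $E\log(1+u)=O(1/N)$. The limit superior in (b) is therefore at most $C(1+e^\lambda\varepsilon^{1-\alpha})/\lambda$. Let $\varepsilon\to0$ and then $\lambda\to\infty$. The argument also applies with two stubs removed, since Lemma 3.1 covers those sets. $\square$

When $\alpha=1$, the summand in (1) vanishes unless $B_e+A_e^{n+1}\ge2$, and its absolute value is at most $B_e+A_e^{n+1}$. Part (a), applied to $n+1$ samples, proves Theorem 2.2 in this case. **We assume $\alpha<1$ until the end of Section 4.**

For a non-loop dyad $e$, let $Z_e(v)$ be $Z$ with $u_e$ replaced by $v$. This is a polynomial of degree at most $d_e$ with nonnegative coefficients, and $Z_e(0)>0$ for large $N$. The ratio
$$\rho_e=Z_e(2)/Z_e(0)$$
does not depend on $u_e$.

For an integer $K\ge2$, call a non-loop dyad *$K$-tame* if both its degrees are at most $K$, $1/K<u_e\le K$, and $\rho_e\le K$. A $K$-tame dyad satisfies
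$$\pi(A_e=0)=Z_e(0)/Z\ge\kappa:=K^{-K-1}.\tag{5}$$

**Lemma 3.3.**

*(a) Given $K$ and $\varepsilon$, there is $R$ such that the following holds for large $N$. Let $d_i\le K$, and let $J$ be a set of other nodes. Keep $(u_{ij})_{j\in J}$ random and give all other weights arbitrary positive values. Then $\sum_{j\in J}P(\rho_{ij}>R)\le\varepsilon N$.*

*(b) $\lim_{K\to\infty}\limsup_N N^{-1}E\sum_{e\text{ not $K$-tame}}A_e=0$.*

*Proof:* By (2), choose $v<1$ with $NP(u>v)\ge2K/\varepsilon$ for large $N$, and put $R=2(2/v)^K$. If $u_e>v$ and $\rho_e>R$, then
$$Z\ge(v/2)^KZ_e(2)\ge2Z_e(0),$$
so $\pi(A_e\ge1)\ge1/2$. At most $2K$ dyads at $i$ can have this property. Since $u_e$ and $\rho_e$ are independent, (a) follows.

For (b), take $K$ large. Edges at nodes of degree above $K$ are few by (A1), and edges with $u_e\le1/K$ are few by Lemma 3.2(b). By (2), edges with $u_e>K$ have expected number $O(NK^{-\alpha})$, and loops with $u_e>1/K$ have bounded expected number.

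The remaining edges with $\rho_e>R$ have expected number at most $KP(u>1/K)\sum_eP(\rho_e>R)$, summed over dyads with both degrees at most $K$. By (a), this is an arbitrarily small multiple of $N$ when $R$ is large. Finally, replace $K$ by an integer exceeding both $K$ and $R$. $\square$

**Lemma 3.4.** *For every fixed $n$ and all $h$ as in Theorem 2.2,*
$$E\sum_eh_e\,(nA^{n+1}_e-B_e+\alpha)=o(N).$$

*Proof:* By (A1), it suffices to sum over dyads whose degrees are at most a fixed $K$. Fix such a dyad $e$, all other weights, and values of $A^1,\dots,A^n$ with $B_e\ge1$. Let $g(\theta)$ be the probability of these values as a function of $\theta=\log w_e\ge0$. Then
$$g'=(B_e-n\langle A_e\rangle)g,\qquad g''=\big((B_e-n\langle A_e\rangle)^2-n\mathrm{Var}_\pi A_e\big)g.$$
Thus $|g'|,|g''|\le Cg$, and the contribution to our sum is $h_e(\alpha Eg-Eg')$.

Let $\nu$ be the law of $\theta$, and put $\bar\nu(t)=\nu(t,\infty)$. Integration by parts gives
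$$Eg'-\alpha Eg=\int_{[0,\infty)}g'(t)\big(\nu(dt)-\alpha\bar\nu(t)\,dt\big)-\alpha g(0).$$

Fix $\eta\in(0,1)$. As $t\to\infty$, $\bar\nu(t+s)/\bar\nu(t)\to e^{-\alpha s}$ locally uniformly in $s$. We can therefore choose $T$ with $\nu[0,T]>0$ such that every interval $I=(t,t+\eta]$ with $t\ge T$ satisfies
$$\Big|\nu(I)-\alpha\int_I\bar\nu\Big|\le\eta\,\nu(I).$$
On $I$, we have $|g'|\le C\inf_Ig$, and $g'$ varies by at most $C\eta\inf_Ig$. So $I$ contributes at most $C\eta\int_Ig\,d\nu$. On $[0,T]$, the function $g$ varies by a bounded factor. Hence
$$|Eg'-\alpha Eg|\le C\eta\,Eg+C_T\,E[g;\theta\le T].$$

Summing over the samples and dyads gives the bound
$$C\eta\,nm+C_T\,E\#\{e:B_e\ge1,\ w_e\le e^T\}.$$
The last term is $o(N)$ by Lemma 3.2(b), because $\tau\to\infty$. Let $\eta\to0$. $\square$

## 4 Concentration Through Alternating Paths

We will need matchings that leave two given stubs unmatched. There is a possible parity obstruction, since with even degrees almost all edges might occur in parallel pairs. We exclude this first.

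**Lemma 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$,*
$$P\Big(\sum_e\pi(A_e\text{ is odd})\ge\delta^2m\Big)\ge1-\varepsilon.$$

*Proof:* Put $\ell_i=\log(1+\sum_ju_{ij})$. By Markov's inequality and (3), $P(\sum_ju_{ij}>v)\le2v^{-\alpha/2}$ for $v\ge1$, so $E\ell_i^2\le C$. Using also Lemma 3.3(b), we can choose $K$ so that, with probability at least $1-\varepsilon$, all of the following hold:

- the bound of Lemma 3.1;
- $\sum d_i\ell_i^2\le Km$;
- $\sum_{e\text{ $K$-tame}}\langle A_e\rangle\ge m/2$.

We work on this event. The letter $\eta$ denotes positive quantities that tend to zero with $\delta$.

Let $\mathcal D$ be the set of multigraphs with degrees $d_i-s_i$, where $s_i\ge0$ and $\sum s_i\le2\delta m$. Cauchy–Schwarz gives $\sum s_i\log d_i\le\eta m$ and $\sum s_i\ell_i\le\eta m$.

Represent each vector $(s_i)$ by a set $S$ of deleted stubs. The multigraphs with these degrees have total weight
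$$\frac{Z(\mathcal S\setminus S)}{\prod(d_i-s_i)!}\le e^{\eta m}\,\frac{Z(\mathcal S\setminus S)}{\prod d_i!}.$$
Lemma 3.1 gives $Z(S)\ge e^{-\eta m}$. Counting matchings with a marked set of edges gives
$$\sum_{|S|\le2\delta m}Z(S)Z(\mathcal S\setminus S)\le Z\sum_{k\le\delta m}\binom mk.$$
Together these bounds yield
$$\sum_{D\in\mathcal D}\omega(D)\le e^{\eta m}Z_*.\tag{6}$$

Let $\mathcal F$ be the set of multigraphs with degrees $(d_i)$ and at most $\delta m$ odd dyads. We may assume it is nonempty. For $A\in\mathcal F$, delete one edge from each odd dyad to obtain $A^\circ\in\mathcal D$, which has only even multiplicities. Assigning each deleted edge to its smaller endpoint, we get
$$\sum_{A:\,A^\circ=D}\omega(A)\le\omega(D)\prod_i\Big(1+\sum_ju_{ij}\Big)^{s_i}\le e^{\eta m}\omega(D).\tag{7}$$

Let $D^*$ maximize $\omega$ among the members of $\mathcal D$ with only even multiplicities. For any such member $D$, let $\Delta(D)$ count the dyads occupied in exactly one of $D$ and $D^*$. The ratio $\sqrt{(2k)!(2l)!}/(k+l)!$ is at least $1$, and it is at least $\sqrt2$ if exactly one of $k,l$ is zero. Therefore
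$$\omega\big((D+D^*)/2\big)\ge2^{\Delta(D)/2}\sqrt{\omega(D)\omega(D^*)}\ge2^{\Delta(D)/2}\omega(D).$$
The map $D\mapsto(D+D^*)/2$ is an injection into $\mathcal D$. So (6) and (7) give $\langle2^{\Delta(A^\circ)/2}1_{\mathcal F}\rangle\le e^{2\eta m}$, and hence
$$\pi\big(A\in\mathcal F,\ \Delta(A^\circ)>10\eta m\big)\to0.$$

Suppose that $\sum_e\pi(A_e\text{ is odd})<\delta^2m$. Then $\pi(\mathcal F)\ge1-\delta$. The supports of two independent samples consequently differ on at most $(20\eta+6\delta+o(1))m$ dyads on average. By (5), however, this average is
$$2\sum_e\pi(A_e\ge1)\pi(A_e=0)\ge\kappa m/K.$$
For small $\delta$ this is a contradiction. $\square$

For a non-loop dyad $e$, define $r_e=Z(\mathcal S\setminus\{x,y\})/Z$, where $x$ and $y$ are stubs at its two ends.

**Lemma 4.2.** *Let $\mathcal B_\delta$ be the event that fewer than $\delta N^2$ dyads have $r_e\ge\delta$. Then $\lim_{\delta\to0}\limsup_NP(\mathcal B_\delta)=0$.*

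*Proof:* For $e=ij$, let $\zeta_k$ be the partition function with $u_e=0$ and with $k$ stubs removed at each of $i$ and $j$. Then
$$\pi(A_e=k)=\binom{d_i}k\binom{d_j}k\,k!\,u_e^k\,\zeta_k/Z.$$

Superpose matchings counted by $\zeta_0$ and $\zeta_k$. The $2k$ removed stubs are the endpoints of $k$ alternating paths. If $k$ is odd, some path joins $i$ to $j$. Exchanging the two matchings along that path preserves weight, and is invertible given its endpoints. Thus
$$\zeta_0\zeta_k\le k^2\zeta_1\zeta_{k-1}\qquad(k\text{ odd}).$$
For $K$-tame $e$ and odd $k$, it follows that $\pi(A_e=k)\le K^4(\zeta_1/\zeta_0)\pi(A_e=k-1)$. Hence $\pi(A_e\text{ is odd})\le K^4\zeta_1/\zeta_0$.

For fixed $K$, there are $O(N)$ tame dyads whp, by (2). Given $\varepsilon$, Lemmas 3.3(b) and 4.1 therefore provide $K$ and $\gamma>0$ such that
$$\mathcal X=\{e\text{ $K$-tame}:\ \zeta_1/\zeta_0\ge\gamma\}$$
has at least $\gamma N$ elements with probability at least $1-\varepsilon$.

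Suppose that $e\in\mathcal X$ and $\mathcal B_\delta$ occurs. Lower $u_e$ to any value at most $1/K$. By (5), this multiplies $Z$ by a factor in $[\kappa,1]$, so it multiplies each $r_f$ by at most $1/\kappa$. The new weights thus belong to $\mathcal B_{\delta/\kappa}$, and they satisfy $r_e\ge\kappa\gamma$. Conditioning on all weights except $u_e$ gives
$$P(e\in\mathcal X,\ \mathcal B_\delta)\le\frac{P(u>1/K)}{P(u\le1/K)}\,P(r_e\ge\kappa\gamma,\ \mathcal B_{\delta/\kappa}).$$
For $\delta\le\kappa^2\gamma$, summing over $e$ yields $E[|\mathcal X|;\mathcal B_\delta]\le CN\delta/\kappa$. Therefore $P(\mathcal B_\delta)\le\varepsilon+C\delta/(\kappa\gamma)$. $\square$

We now compare two experiments. Both contain the weights, independent samples $M^1,\dots,M^n$ from $\pi$, a further *red* sample from $\pi$, a *blue* matching, and an independent uniform stub $x$.

- Under $\mathsf P$, the blue matching is one more sample from $\pi$.
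- Under $\mathsf Q$, we choose a uniform ordered pair of distinct stubs $x',y'$. The blue matching is a perfect matching of $\mathcal S\setminus\{x',y'\}$, drawn with probability proportional to its weight. We write $r=Z(\mathcal S\setminus\{x',y'\})/Z$.

Under $\mathsf Q$, the red and blue edges form alternating cycles and one alternating path from $x'$ to $y'$. The first and last edges of this path are red. Each of the following moves makes both matchings perfect.

**Blue move:** Let $y$ be the blue partner of $x$. Replace the blue edge $xy$ by blue edges $xx'$ and $yy'$.

**Red move:** Let $y$ be the red partner of $x$, and delete the red edge $xy$. Let $\Gamma$ be the path that now starts at $x'$. We require that it end at $y'$ or $y$, rather than at $x$. Exchange the colors along $\Gamma$ and add $xx'$ in red. Add $yy'$ in red if $\Gamma$ ended at $y'$, and in blue if it ended at $y$.

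Let $i,j,i',j'$ be the nodes of $x,y,x',y'$. A move is *allowed* if it is defined, these four nodes are distinct, and the dyads $ii'$ and $jj'$ carry no edge of any of the $n+2$ original matchings. After an allowed move, we redraw $u_{ii'}$ and $u_{jj'}$ independently from the law of $u$ conditioned on $(1,2]$, and we discard the labels $x',y'$. Hats denote the outcome.

The conditions on the four nodes hold with probability $1-o(1)$. Indeed, $i'\ne j'$ whp, and these two nodes and their neighbors own $O(\max d_i^2)=o(N)$ stubs, which $x$ and $y$ avoid whp. Also $i\ne j$ whp, by Lemma 3.2(b) and the bound $P(u_{ii}>1/K)=O(1/N)$.

If $\Gamma$ ends at $x$, then the path from $y'$ ends at $y$. So whp the blue move is allowed, and the red move is allowed for at least one ordering of $x',y'$.

**Lemma 4.3.** *For all $\delta,\varepsilon>0$ there is $C$ such that, for large $N$, either move, and every event $\mathcal A$ of the first experiment,*
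$$\mathsf Q(r\ge\delta,\ \text{the move is allowed},\ \text{its outcome lies in }\mathcal A)\le\varepsilon+C\,\mathsf P(\mathcal A).$$

*Proof:* We first choose $K$, $K_1$ and $K_2$, in that order, so that the following conditions hold on an allowed move, outside an event of probability $\varepsilon$.

1. The four degrees are at most $K$, and $1/K<u_{ij}\le K$.
2. The set $H=\{z\in\mathcal S:u_{xz}>1/K\}$ has at most $K_1$ elements.
3. $\hat Z\le K_2Z$.

The first follows from (A1), (2) and Lemma 3.2(b). The second follows from $E|H|\le2mP(u>1/K)=O(1)$.

For the third, $\hat Z\le\rho_{ii'}\rho'_{jj'}Z$, where $\rho'$ is computed after redrawing $u_{ii'}$. The node $i'$ is independent of $x$ and the weights, and it takes each value of degree at most $K$ with probability $O(1/N)$. So Lemma 3.3(a) bounds $\rho_{ii'}$ outside an event of small probability.

Next, condition on $x$, $x'$, all weights at $i$, and the redrawn weight. Under conditions 1 and 2, $j$ is one of at most $K_1$ known nodes. For each candidate $j$, apply Lemma 3.3(a) with $J$ the set of nodes other than $i$ and $j$. A union bound controls $\rho'_{jj'}$, since $y'$ is still uniform over the stubs other than $x'$ and independent of the weights.

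Let $\xi$ consist of the $n+2$ matchings and $x,x',y'$, and let $q(\xi\mid u)$ be its conditional probability under $\mathsf Q$. Let $p(\hat\xi\mid\hat u)$ be the conditional probability of the outcome under $\mathsf P$. The move multiplies the product of all edge weights by $\hat u_{ii'}\hat u_{jj'}/u_{ij}$. Under conditions 1–3 and $r\ge\delta$, therefore,
$$\frac{q(\xi\mid u)}{p(\hat\xi\mid\hat u)}=\frac1{2m(2m-1)}\cdot\frac1r\cdot\frac{u_{ij}}{\hat u_{ii'}\hat u_{jj'}}\left(\frac{\hat Z}Z\right)^{n+2}\le\frac C{N^2}.$$

For fixed $\xi$, the law of $\hat u$ has density at most $P(1<u\le2)^{-2}\le CN^2$ with respect to the law of $u$. Moreover, the set $\hat H=\{z:\hat u_{xz}>1/K\}$ contains $y$ and has at most $K_1+K$ elements. Apart from $\varepsilon$, the probability in the lemma is thus at most
$$C\,E\sum_\xi p(\hat\xi\mid u)\,1\big((u,\hat\xi)\in\mathcal A,\ y\in H,\ |H|\le K_1+K\big),$$
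where the sum runs over $\xi$ for which the move is allowed.

Given $\hat\xi$ and $y$, there are at most two choices of $\xi$. The stub $x'$ is the partner of $x$ in the color of the move, and $y'$ is the red or blue partner of $y$. Deleting these two edges reveals $\Gamma$, so the move can be undone. The last display is therefore at most $2C(K_1+K)\,\mathsf P(\mathcal A)$. $\square$

The next result says that the equilibrium is replica symmetric. The idea is to compare averages taken in the two directions along an alternating cycle. These must agree in a typical configuration, and our two moves force them to be both equal and opposite.

**Proposition 4.4.** *Let $h_e\in[-1,1]$ be any functions of $A^1,\dots,A^n$. Then*
$$\frac1m\sum_eh_e\,(A^{n+1}_e-A^{n+2}_e)\longrightarrow0\quad\text{in probability.}$$

*Proof:* Give a red edge on $e$ the value $h_e$, and a blue edge the value $-h_e$. Neither move changes $h$. Let $\mu_L^{\rm red}(z)$ be the average value of the first $L$ edges of the alternating walk from the stub $z$ that starts in red. Define $\mu_L^{\rm blue}(z)$ in the same way. If a walk stops, its missing edges have value zero.

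*Step 1: The two directions agree under $\mathsf P$.* Following a red edge and then a blue edge permutes the stubs. The two-sided sequence of values along the walk through $x$ is therefore stationary under shifts by two.

It suffices to prove the proposition along a subsequence of any given subsequence. We may thus assume that this sequence of values converges in law in $[-1,1]^{\mathbb Z}$. By the mean ergodic theorem, the forward and backward averages of the limiting sequence have the same limit. Hence
$$\lim_{L\to\infty}\lim_{N\to\infty}E_{\mathsf P}\big|\mu^{\rm red}_L(x)-\mu^{\rm blue}_L(x)\big|=0.\tag{8}$$

Fix $\delta>0$. In Steps 2–4, all statements refer to $\mathsf Q$ restricted to $\{r\ge\delta\}$.

*Step 2: For fixed $L$, the path from $x'$ to $y'$ has more than $2L$ edges, except on an event of probability $o(1)$.*

Let $\mathcal A$ be the event that the node of $x$ lies on a cycle of length at most $2L+3$ in the following simple graph. Its edges are the dyads with $u_e>1/K$, together with the dyads of the first $2L+2$ edges of the walk from $x$ that starts in blue.

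Under $\mathsf P$, each edge of this walk is uniform among the edges of its color. By Lemma 3.2(b), all of them have weight above $\varepsilon'$ with probability close to one, if $\varepsilon'<1/K$ is small. The dyads with weight above $\varepsilon'$ form an Erdős–Rényi graph of bounded mean degree. Therefore $\mathsf P(\mathcal A)\to0$.

Suppose now that the path has at most $2L$ edges and $u_{ij}>1/K$. Whp $x$ is not on the path, and the blue move produces a walk $x,x',\dots,y',y$ that the dyad $ij$ closes. This closed walk uses $ii'$ exactly once, so the outcome lies in $\mathcal A$. Apply Lemma 4.3, and then let $K\to\infty$.

*Step 3: Averages on long components vanish.* Call a red–blue component *long* if it has more than $2L$ edges. Whp $x$ is not within $L+2$ steps of either end of the path. If $x$ lies in a long component, an allowed blue move gives
$$\hat\mu^{\rm red}_L(x)=\mu_L^{\rm red}(x),\qquad\hat\mu_L^{\rm blue}(x)=\mu^{\rm red}_L(x')+O(1/L).$$
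An allowed red move gives
$$\hat\mu^{\rm blue}_L(x)=\mu_L^{\rm blue}(x),\qquad\hat\mu_L^{\rm red}(x)=-\mu^{\rm red}_L(x')+O(1/L).$$
For the red move, we used that the remaining walk from $x$ is disjoint from $\Gamma$, and that the colors on $\Gamma$ are exchanged.

Write $\approx$ for a difference that tends to zero in probability on the event that $x$ lies in a long component, as $N\to\infty$ and then $L\to\infty$. The constant in Lemma 4.3 does not depend on $L$, so that lemma transfers (8) to the outcome of either move.

The blue move and the symmetry between $x'$ and $y'$ give
$$\mu_L^{\rm red}(x)\approx\mu_L^{\rm red}(x')\approx\mu_L^{\rm red}(y').$$
The red move gives $\mu_L^{\rm blue}(x)\approx-\mu_L^{\rm red}(x')$ or $\mu_L^{\rm blue}(x)\approx-\mu_L^{\rm red}(y')$, according to which ordering is allowed. In both cases,
$$\mu_L^{\rm red}(x)+\mu_L^{\rm blue}(x)\approx0.$$

Let $V_L$ be the total value of the long components. Averaging over $x$, with everything else fixed, gives
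$$\frac1{2m}\sum_{x\text{ in long components}}\big(\mu_L^{\rm red}(x)+\mu_L^{\rm blue}(x)\big)=\frac{V_L+O(L)}m.$$
Thus $V_L/m\to0$ in probability in the same iterated limit.

*Step 4: Short components cancel.* Condition on the weights, $M^1,\dots,M^n$, the stubs $x',y'$, and the uncolored union of red and blue. The cycles are then colored independently, each of the two alternating colorings being equally likely. The total value of the short cycles has mean zero and variance at most $4Lm$. The path, if short, contributes at most $2L$. Together with Step 3, this shows that on $\{r\ge\delta\}$,
$$\frac1m\sum_eh_e(A_e^{\rm red}-A_e^{\rm blue})\to0\quad\text{in probability.}$$

Finally, add a second red sample, apply this conclusion to both, and subtract. For each $\varepsilon>0$,
$$\mathsf Q\Big(r\ge\delta,\ \Big|\sum_eh_e(A_e^{n+1}-A_e^{n+2})\Big|>\varepsilon m\Big)\to0.$$
The pair $x',y'$ is independent of the weights and of these $n+2$ samples. Outside $\mathcal B_\delta$, it satisfies $r\ge\delta$ with conditional probability at least $c\delta$. Lemma 4.2 completes the proof as $\delta\to0$. $\square$

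*Proof of Theorem 2.2 for $\alpha<1$:* Put
$$Y=\frac1m\sum_eh_e(nA_e^{n+1}-B_e+\alpha).$$
Apply Lemma 3.4 with $n+1$ samples and test functions $\mathrm{sign}(Y)h_e$. This gives
$$E|Y|+(n+1)\,E\Big[\mathrm{sign}(Y)\,\frac1m\sum_eh_e(A_e^{n+2}-A_e^{n+1})\Big]=o(1).$$
The expression in brackets is bounded and tends to zero in probability by Proposition 4.4. Hence $E|Y|\to0$, which proves (1). $\square$

## 5 Consequences for Dyad-Level and Node-Level Persistence

**Model 2:** With two snapshots, Theorem 2.2 gives a limit that is the same for every degree sequence.

**Corollary 5.1.** *Under the assumptions of Theorem 2.2,*
$$\frac1{2m}\sum_e(A^1_e-A_e^2)^2\longrightarrow\alpha\quad\text{in probability.}$$
*If $m_1\le m$ dyads are occupied in the first snapshot, then the fraction of edges of the second that lie on these dyads is $1-\alpha m_1/m+o_p(1)$. This fraction tends to zero if $\alpha=1$, and is at least $1-\alpha-o_p(1)$ if $\alpha<1$.*

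*Proof:* Take $n=1$ and $h_e=\min(A_e^1,K)/K$. The error from truncation is $O(\sum_id_i^21(d_i>K))$, so (A1) gives
$$\frac1m\sum_eA_e^1(A_e^1-A_e^2)\to\alpha.$$
Independent samples are exchangeable, so the same holds with the snapshots interchanged. Adding the two limits proves the first claim. For the second, take $h_e=1(A_e^1\ge1)$, and use Lemma 3.2(a) when $\alpha=1$. $\square$

*Remark:* If all degrees equal one, there are no self-loops or multi-edges, and the shared fraction tends to exactly $1-\alpha$.

The theorem also describes how a node divides its time among partners. Recall the Chinese restaurant process with parameters $(\alpha,0)$, in which element $n+1$ joins an existing block of size $k$ with probability $(k-\alpha)/n$. Its ranked block frequencies have the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$ [10].

**Corollary 5.2.** *Let $\alpha<1$, and suppose that at least $cN$ nodes have degree one. For a uniformly chosen such node, the ranked long-run fractions of time spent with its different partners converge in law to $\mathrm{PD}(\alpha,0)$.*

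*Proof:* Each degree-one node partitions $n$ independent samples according to its partner in them. Fix a partition $\Pi$ and a block $\beta$ of $\Pi$. Let $2h_e$ count the degree-one endpoints of $e$ that have partition $\Pi$ and use $e$ in the samples of $\beta$.

By (1), among nodes with partition $\Pi$, the number that return to this partner in sample $n+1$ is $(|\beta|-\alpha)/n$ times their total, up to $o_p(N)$. By induction, the empirical law of the partitions converges to that of the Chinese restaurant process.

Given the weights, the partners of $i$ are independent draws from the probabilities $\pi(A_{ij}=1)$, which are its long-run fractions of time. Kingman's continuity theorem [10] says that convergence of all finite sampling partitions implies convergence of the ranked frequencies. $\square$

**Model 3:** Now let $p_{ij}=p_ip_j$, where the $p_i$ are drawn independently from $W$ and held fixed. Here there is no threshold.

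**Proposition 5.3.** *Assume (A1), and let $W$ be any distribution on $[0,1)$. For any fixed number of independent stationary snapshots of Model 3, $E\sum_eB_e1(B_e\ge2)=o(N)$.*

*Proof:* Call a stub *ordinary* if its node has $d_i\le K$ and $p_i\le1-1/K$. For large $K$, the expected fraction of other stubs is arbitrarily small, and whp at least $m$ stubs are ordinary. Every edge at an ordinary stub has $w_e\in[1,K]$.

Let $x,y,z$ be distinct ordinary stubs. Interchanging $y$ and $z$ shows that $\pi(xy\in M)\le K^2\pi(xz\in M)$. Summing over $z$ gives $\pi(xy\in M)\le K^2/(m-4)$. The same bound holds conditionally on the presence of one other edge, by choosing $z$ outside that edge.

The expected number of pairs of edges, in the same or different snapshots, on a common dyad with ordinary ends is therefore $O(N^2m^{-2})=O(1)$. Let $K\to\infty$. $\square$

## 6 Discussion and Conclusion

We have shown that persistence alone can produce recurring ties. In Model 2, a positive fraction of ties recur when $\alpha<1$, and a vanishing fraction when $\alpha=1$. The recurrence does not come from edges that never break, since the gaps in Theorem 2.2 are far longer than the largest mean lifetime. It arises because each node spends most of its time with the few partners with whom its ties last longest.

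The threshold lies in a range of practical interest. The Beta$(4,1)$ example of [1] is exactly critical, and their Model 2 fit to the Copenhagen proximity data, Beta$(0.975,1.074)$, is just on the forgetting side. Models 2 and 3 fit those data about equally well. Our results show that their long-run predictions separate as soon as the second Beta parameter of Model 2 falls below one. We have not reanalyzed the data, and the theorem gives no rate of convergence in $N$.

The separation $N^{7+8/\alpha}$ is sufficient, and we do not claim that it is sharp. For $\alpha<1$, a polynomial separation is necessary. By Lemma 3.2(b), two stationary snapshots at a lag $o(\tau)$ nearly coincide, and $\tau=N^{1/\alpha+o(1)}$. Finding the exact lag at which (1) begins to hold remains open.
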